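# The Weighted Lasso under Poisson-like Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

> *Abstract:* The classical response to heteroscedasticity is to weight each observation by the inverse of its variance. This paper determines what that does to the sign recovery of the Lasso in the sparse Poisson-like model of Jia, Rohe and Yu, under Gaussian design. With $p$ predictors, $q\gg\log p$ nonzero coefficients and a strong signal, the unweighted Lasso needs about $2q\log p$ observations. With the exact inverse-variance weights it needs $q\,p^{2\sin^2\theta+o(1)}$, where $\theta$ is the angle between the coefficient vector and its sign vector. Below this threshold the whole regularization path fails, however small the noise, and the threshold can be far larger than $p$.
>
> More generally, the probability of recovery is given asymptotically by an inverse Gaussian distribution function. This follows from a sharp threshold for a class of weights that runs from constant to inverse-variance and allows arbitrary dependence on the sample size. The polynomial barrier persists for estimated weights and for correlated designs.

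## 1. Introduction

Jia, Rohe and Yu (2010) studied the Lasso (Tibshirani, 1996) in a model suggested by emission tomography. The data are independent pairs $(x_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, with
$$
Y_i=x_i^T\beta^*+\epsilon_i,\qquad \epsilon_i\mid x_i\sim N\big(0,\sigma^2|x_i^T\beta^*|\big).\tag{1}
$$
They found that the Lasso, which ignores the unequal variances, recovers the signs of $\beta^*$ about as well as it does under homoscedastic noise.

This paper asks what happens when the variances are used. The weighted Lasso is
$$
\hat\beta(\lambda)\in\arg\min_\beta\ \frac1{2n}\sum_{i=1}^n w_i(Y_i-x_i^T\beta)^2+\lambda\|\beta\|_1 .\tag{2}
$$
Least squares theory prescribes $w_i\propto1/|x_i^T\beta^*|$. These weights are unknown in practice, but they are the target of reweighting schemes, and one expects them to show how much such a scheme can gain. For sign recovery they turn out to be far worse than no weights.

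### 1.1 Overview of Previous Work

Sign consistency of the unweighted Lasso is governed by the Irrepresentable Condition (Zhao and Yu, 2006). Wainwright (2009) found the threshold $2q\log(p-q)$ for standard Gaussian designs. Jia, Rohe and Yu (2010) gave sufficient conditions and necessary conditions under (1). Chaabouni and Gamarnik (2026) extended Wainwright's threshold to noise with two variance levels. Their result is also for the unweighted Lasso, and their Remark 4.2 names the inverse of the weighted Gram matrix as the obstacle to treating the weighted one.

The theory of observation weights is mostly positive. Wagener and Dette (2011) show that a weighted adaptive Lasso selects consistently and has smaller asymptotic variance. Kolar and Sharpnack (2012) prove an oracle property for a penalized pseudolikelihood. Baby et al. (2023) use regularized weights to obtain fast estimation rates in a dense model whose variance vanishes on a hyperplane. The weighted Lasso of Jiang et al. (2015) for Poisson data is a different method, with weights in the penalty.

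The closest precursor of the negative results below is Jia and Rohe (2012). They point out that reweighting rows can damage the Irrepresentable Condition, and they illustrate by simulation that correcting for heteroscedasticity can hurt. None of these papers gives a threshold for (2) with nonconstant weights.

### 1.2 The Contributions in this Paper

Let $S$ be the support of $\beta^*$, $q=\#S$, $b=\operatorname{sign}(\beta^*(S))$ and $M=\min_{j\in S}|\beta_j^*|$. Write $X(S)$ and $X(S^c)$ for the relevant and irrelevant columns of the design, and $\|\cdot\|$ for the Euclidean or operator norm. Define
$$
SNR=\frac{nM^2}{\sigma^2\|\beta^*\|},\qquad
\cos\theta=\frac{\|\beta^*\|_1}{\sqrt q\,\|\beta^*\|},\qquad
\rho=\frac{M\|\beta^*\|_1}{\|\beta^*\|^2},\qquad L=\log\frac nq .
$$
The first quantity is the signal to noise ratio of Jia, Rohe and Yu. The angle $\theta\in[0,\pi/2)$ and the ratio $\rho\in(0,1]$ describe how uneven the nonzero coefficients are. Equal magnitudes give $\theta=0$ and $\rho=1$. Put $c_0=\sqrt{2/\pi}$.

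**Definition 1.** *Sign recovery* is the event $\mathcal R$ that, for some $\lambda>0$, a solution of (2) has the same sign vector as $\beta^*$.

An upper bound on $P(\mathcal R)$ therefore applies to every method of tuning. All parameters may vary with $p$, subject to
$$
p\to\infty,\qquad 2\le q\le p/2,\qquad n\ge q\log p .\tag{3}
$$
The last condition asks for half of what the unweighted Lasso needs. Model (1) and condition (3) are assumed throughout, and $\delta\in(0,1)$ denotes any fixed number. Except in Section 5, $x_i\sim N(0,I_p)$.

The table shows the thresholds obtained when $SNR$ is large, $q/\log p\to\infty$ and $\theta$ stays away from zero. The constants in the middle rows are explicit.

| Weights | Sample size for sign recovery |
|---|---|
| constant | $2q\log p$ |
| $\text{variance}^{-\nu}$, $0<\nu<1/2$ | $\text{const}\cdot q\log p$ |
| $\text{variance}^{-\nu}$, $1/2<\nu<1$ | $\text{const}\cdot q(\log p)^{\nu/(1-\nu)}$ |
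| $\text{variance}^{-1}$ | $q\,p^{2\sin^2\theta+o(1)}$ |

The last row comes from leverage. Under inverse-variance weights, the observation with the $i$th smallest variance has leverage about $\kappa/(\kappa+i)$, where $\kappa=q/L$. As a result, the Irrepresentable Condition behaves as if the sample size were $q\log(n/q)$ instead of $n$.

The proofs use the optimality conditions and a rotation argument as in Wainwright (2009). Equation (4) below, which approximates the leverages, is a form of the Marchenko–Pastur equation; see El Karoui (2010) for its use with weighted Gaussian samples. The main technical step is Lemma 4, which gives an approximation with small *relative* error, for unbounded weights and for bounded or growing $q$.

Section 2 treats general weights and Section 3 treats inverse-variance weights. Sections 4 and 5 cover estimated weights and correlated designs. Section 6 concludes, and the proofs are in the Appendix.

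## 2. Weights between Constant and Inverse Variance

Let $u=\beta^*(S)/\|\beta^*\|$, and choose a unit vector $e\perp u$ in $\mathbb R^q$ with
$$b=\sqrt q\,(\cos\theta\,u+\sin\theta\,e).$$
Then $z=X(S)u$ and $g=X(S)e$ are independent standard Gaussian vectors, and the variance of $\epsilon_i$ is proportional to $|z_i|$.

Call $f:(0,\infty)\to(0,\infty)$ *admissible* if $f(t)$ is nondecreasing and $f(t)/t$ is nonincreasing. Examples are $1$, $t$, $t^\nu$ for $0<\nu<1$, $t+t_0$ and $\max(t,t_0)$. The function may change with $p$. This section takes $w_i=1/f(|z_i|)$.

Define the approximate leverages $h_i$, and the unique $\tau>0$, by
$$
h_i=\frac{\tau w_i}{1+\tau w_i},\qquad \sum_{i=1}^n h_i=q .\tag{4}
$$
Put $A=\sum_ih_iz_i^2$ and $\Psi=2\log p\,(Q_1+Q_2+Q_3)$, where
$$
Q_1=\frac{q\cos^2\theta}{A^2}\sum_ih_i^2z_i^2,\qquad
Q_2=\frac{\sin^2\theta}{q}\sum_ih_i^2g_i^2,\qquad
Q_3=\frac{n\sum_ih_i^2|z_i|}{SNR}\Big(\frac{1-\rho}q+\frac\rho A\Big)^2 .
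$$
The sufficiency statements use the condition
$$
\log q=o(\log p)\qquad\text{or}\qquad SNR/\log q\to\infty .\tag{5}
$$

**Theorem 1.** *For any sequence of admissible functions:*

*(a) $P(\mathcal R\cap\{\Psi\ge1+\delta\})\to0$.*

*(b) If (5) holds, then $P(\mathcal R^c\cap\{\Psi\le1-\delta\})\to0$.*

Appendix A.1 contains the proof. In (b) it exhibits a value of $\lambda$ at which the solution is unique. The terms $Q_1$ and $Q_2$ do not involve $\sigma^2$; they come from the Irrepresentable Condition for the weighted design. The term $Q_3$ is the cost of the noise.

For square integrable weights the threshold is nonrandom.

**Corollary 1.** *Let $f$ be fixed and admissible. Write $z$ for a standard normal variable and $w=1/f(|z|)$, and suppose that $Ew^2<\infty$. Then Theorem 1 holds with $\Psi$ replaced by*
$$
2\log p\left\{\frac qn\left[\cos^2\theta\frac{Ew^2z^2}{(Ewz^2)^2}+\sin^2\theta\frac{Ew^2}{(Ew)^2}\right]+\frac{Ew^2|z|}{SNR}\left[\frac{1-\rho}{Ew}+\frac{\rho}{Ewz^2}\right]^2\right\}.
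$$

For the unweighted Lasso the boundary is
$$
2\log p\Big(\frac qn+\frac{c_0}{SNR}\Big)=1 .\tag{6}
$$
The noise enters only through its average variance $c_0\sigma^2\|\beta^*\|$. This agrees with the simulations of Jia, Rohe and Yu, in which homoscedastic noise of the same average variance gave nearly the same success curves.

Moderate weighting can help. If $\rho\to0$ and $f(t)=t+t_0$, the coefficient of $1/SNR$ is asymptotic to $1/(c_0\log(1/t_0))$ as $t_0\downarrow0$. Once $Ew^2=\infty$, however, the order of the required sample size changes.

**Corollary 2.** *Let $f(t)=t^\nu$ with $1/2<\nu<1$. Suppose that $\liminf\theta>0$ and $q/\log p\to\infty$. Put*
$$
n_\nu=q\,(2C_\nu\sin^2\theta\,\log p)^{\nu/(1-\nu)},\qquad
C_\nu=\frac{c_0}{(E|z|^{-\nu})^{1/\nu}}\int_0^\infty\frac{dx}{(1+x^\nu)^2}.
$$
*If $n\le(1-\delta)n_\nu$, then $P(\mathcal R)\to0$. If $n\ge(1+\delta)n_\nu$ and $SNR/\log p\to\infty$, then $P(\mathcal R)\to1$.*

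Both corollaries are proved in Appendix A.2. The exponent $\nu/(1-\nu)$ diverges exactly at the inverse-variance weights.

## 3. Inverse-Variance Weights

Let $\kappa=q/L$, and let $T$ be inverse Gaussian with mean one and shape $\kappa$. Its variance is $1/\kappa$, and
$$
P(T\le x)=\Phi\Big(\sqrt{\kappa/x}\,(x-1)\Big)+e^{2\kappa}\,\Phi\Big(-\sqrt{\kappa/x}\,(x+1)\Big),\qquad x>0,
$$
where $\Phi$ is the standard normal distribution function. Define
$$
\Psi_*=\log p\left[\frac{\pi q\cos^2\theta}{n}+\frac{2\sin^2\theta}{L}\,T+\frac{\sqrt{2\pi}\,(1+\rho L)^2}{L\cdot SNR}\right].
$$

**Theorem 2.** *Let $w_i=1/|x_i^T\beta^*|$. Then*
$$P(\mathcal R)\le P(\Psi_*\le1+\delta)+o(1).$$
*If (5) holds, then also*
$$P(\mathcal R)\ge P(\Psi_*\le1-\delta)-o(1).$$

In the middle term of $\Psi_*$, the sample size appears only through $\log(n/q)$. The next corollary spells out three regimes.

**Corollary 3.** *Let $w_i=1/|x_i^T\beta^*|$.*

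*(a) Suppose that $\liminf\theta>0$ and $q/\log p\to\infty$. If $n\le q\,p^{2\sin^2\theta-\delta}$, then $P(\mathcal R)\to0$ for every sequence of noise levels. If $n\ge q\,p^{2\sin^2\theta+\delta}$ and $SNR/(L\log p)\to\infty$, then $P(\mathcal R)\to1$.*

*(b) Suppose that $\liminf\theta>0$, $q=o(\log p)$ and $SNR/(L\log p)\to\infty$. If $\sin\theta\sqrt{2q\log p}\,/L\to x\in(0,\infty)$, then $P(\mathcal R)\to2(1-\Phi(x))$.*

*(c) Suppose that $\theta=0$. Then $P(\mathcal R)\to1$ if*
$$\frac{\pi q\log p}{n}+\frac{\sqrt{2\pi}\,L\log p}{SNR}$$
*stays below $1-\delta$, and $P(\mathcal R)\to0$ if it stays above $1+\delta$.*

Theorem 2 and Corollary 3 are proved in Appendix A.3.

The exponent $2\sin^2\theta$ is large for ordinary coefficient vectors. In the baseline simulation of Jia, Rohe and Yu, half of the nonzero coefficients equal 40 and half equal 5; these proportions give $49/65$. Normally distributed coefficients give $2-4/\pi$. If a quarter of the coefficients equal 10 and the rest equal 1, the exponent is about $1.18$. In that case the weighted Lasso fails with $n=qp$ observations, even as the noise tends to zero.

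Part (b) shows that for very sparse vectors, including fixed $q$, the transition is gradual and occurs where $\log n$ has order $\sqrt{q\log p}$. Part (c) shows that equal magnitudes avoid the barrier but still gain nothing. Compared with (6), the sample size term is multiplied by $\pi/2$ and the noise term by $(\pi/2)\log(n/q)$.

## 4. Estimated Weights

Two common estimates of the variance are the observed response, as in Neyman's modified chi-square, and the fitted value from a pilot estimate. Both meet the same barrier.

**Theorem 3 (Necessary Conditions).** *Suppose that $\liminf\theta>0$, $q/\log p\to\infty$ and $n\le q\,p^{2\sin^2\theta-\delta}$.*

*(a) If $w_i=1/|Y_i|$ and $\sigma^2/\|\beta^*\|$ is a positive constant, then $P(\mathcal R)\to0$.*

*(b) Let $\tilde\beta$ be independent of the data, with at most $p/4$ nonzero entries outside $S$ and $\|\tilde\beta-\beta^*\|=o_P(\|\beta^*\|)$. If $w_i=1/|x_i^T\tilde\beta|$, then $\limsup P(\mathcal R)\le1/2$.*

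The proof is in Appendix A.4. In (b) the pilot may already have the correct signs. One step of reweighting then loses them with probability at least $1/2-o(1)$.

## 5. Correlated Gaussian Design

Now let $x_i\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$. Index the blocks of $\Sigma$ by $1$ for $S$ and $2$ for $S^c$. Assume the population Irrepresentable Condition: $m=\Sigma_{21}\Sigma_{11}^{-1}b$ satisfies $\|m\|_\infty\le1-\eta$ for a fixed $\eta>0$.

For $\xi\sim N(0,\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})$, define
$$
\mathcal N(\xi)=\max_{j}\max\Big\{\frac{\xi_j}{1-m_j},\frac{-\xi_j}{1+m_j}\Big\},\qquad
\omega=E\mathcal N(\xi),\qquad
\Delta=\frac1q\Big(b^T\Sigma_{11}^{-1}b-\frac{\|\beta^*\|_1^2}{\beta^{*T}\Sigma\beta^*}\Big).
$$
Since $\|\xi\|_\infty/2\le\mathcal N(\xi)\le\|\xi\|_\infty/\eta$ and the covariance of $\xi$ dominates $C_{\min}I$, we have $\omega^2\asymp\log p$. For $\Sigma=I$, $\omega^2\sim2\log p$ and $\Delta=\sin^2\theta$.

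**Theorem 4.** *Let $w_i=1/|x_i^T\beta^*|$, $\liminf\Delta>0$ and $q/\log p\to\infty$. If $L\le(1-\delta)\omega^2\Delta$, then $P(\mathcal R)\to0$. If $L\ge(1+\delta)\omega^2\Delta$ and $SNR/(qL\log p)\to\infty$, then $P(\mathcal R)\to1$.*

Appendix A.5 gives the proof. Again $n/q$ must be a power of $p$. For the same designs, Corollary 3 of Jia, Rohe and Yu (2010) shows that the unweighted Lasso succeeds when $n\gg q\log p$ and $SNR$ is large.

## 6. Conclusion

Under the Poisson-like model, exact inverse-variance weighting raises the sample size for sign recovery from logarithmic to polynomial in $p$. The exponent is set by the angle between $\beta^*$ and its signs. A fixed floor on the standardized variances removes the problem, and Corollary 1 gives the exact cost and benefit of each floor.

The results have three limitations. They use a Gaussian design, for which $x_i^T\beta^*$ has positive density at zero. They concern the signs of the Lasso itself and do not cover thresholded or adaptive versions. Finally, the approximations in Section 3 improve only as $\log(n/q)$ grows, so they should not be read as accurate predictions for small samples.

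# Appendix

## A. Proofs

### A.1 Proof of Theorem 1

Multiplying all weights by one positive number only reparametrizes $\lambda$. Therefore take $W=\operatorname{diag}(\tau w_i)$, so that $H=\operatorname{diag}(h_i)=W(I+W)^{-1}$, and put $\Lambda=n\tau\lambda$. For $\Lambda>0$, define $\check\beta\in\mathbb R^q$ and $r\in\mathbb R^n$ by
$$
r=W(Y-X(S)\check\beta),\qquad X(S)^Tr=\Lambda b .\tag{7}
$$
The first lemma is Lemma 1 of Jia, Rohe and Yu (2010), applied to $(W^{1/2}X,W^{1/2}Y)$.

**Lemma 1.** *Some solution of (2) has the signs of $\beta^*$ if and only if $b_j\check\beta_j>0$ for all $j\in S$ and $\|X(S^c)^Tr\|_\infty\le\Lambda$. If in addition the last inequality is strict, the solution is unique.*

Complete $u,e$ to an orthonormal basis of $\mathbb R^q$ by the columns of a matrix $U$. Then $Z=X(S)U$ is an $n\times(q-2)$ standard Gaussian matrix, and $(z,\epsilon)$, $g$ and $Z$ are independent. For $a\in\mathbb R^n$ define
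$$
y(a)=(Z^TWZ)^{-1}Z^TWa,\qquad Ka=W(a-Zy(a)).\tag{8}
$$
The matrix $K$ is symmetric, and $K=W$ if $q=2$. Since $U^Tb=0$, (7) gives $Z^Tr=0$. Hence, for scalars $\alpha,\gamma$ depending on $\Lambda$,
$$
r=K(\epsilon+\alpha z+\gamma g),\qquad
\beta^*(S)-\check\beta=\alpha u+\gamma e-Uy,\qquad y=y(\epsilon+\alpha z+\gamma g).\tag{9}
$$
Write
$$b_u=b^Tu,\quad b_e=b^Te,\quad \ell=\frac1q\sum_ih_i^2,\quad h_*=\frac{\tau}{\tau+f(1)},\quad V=\sigma^2\|\beta^*\|\sum_ih_i^2|z_i| .$$
The next two lemmas are proved in Appendix A.6.

**Lemma 2.** *For admissible weights the following hold in probability.*

*(i) $\ell\to0$ and $\max_ih_i^2|z_i|=o(\sum_ih_i^2|z_i|)$.*

*(ii) $\|Hz\|^2\asymp nh_*^2$, $A\asymp nh_*$ and $\|Hz\|_\infty=o(\|Hz\|)$. Both $\sum_ih_i^2$ and $\sum_ih_i^2|z_i|$ are at least a constant times $nh_*^2$.*

*(iii) $A\le(1+o(1))q$, $h_*=O(q/n)$ and $\sum_ih_i^2|z_i|=O(q^2/n)$.*

**Lemma 3.** *For admissible weights, uniformly in $\Lambda>0$,*
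$$
A\alpha=(1+o_P(1))\Lambda b_u+O_P(\|r\|),\qquad q\gamma=(1+o_P(1))\Lambda b_e+O_P(\|r\|),\tag{10}
$$
$$
\|r\|^2=(1+o_P(1))\Big[V+\Lambda^2\Big(\frac{b_u^2\|Hz\|^2}{A^2}+\frac{b_e^2\|Hg\|^2}{q^2}\Big)\Big].\tag{11}
$$
*Also uniformly in $\Lambda$, and for any nonrandom index $j$,*
$$
\|y\|=O_P\Big(\frac{\|r\|}{\sqrt q}\Big),\qquad (Uy)_j=O_P\Big(\frac{\|r\|}{q}\Big),\qquad \|Uy\|_\infty=O_P\Big(\frac{\|r\|\sqrt{\log q}}{q}\Big).\tag{12}
$$

*Proof of Theorem 1.* Put $\omega=\sqrt{2\log p}$ and $J=(1-\rho)/q+\rho/A$. Then $Q_3=VJ^2/M^2$, and $1/q=O_P(J)$ by Lemma 2(iii).

**The irrelevant predictors.** The vector $r$ is affine in $\Lambda$, so it stays in a plane that is independent of $X(S^c)$. Lemma 5 and (11) give, uniformly in $\Lambda$,
$$
\frac{\|X(S^c)^Tr\|_\infty^2}{\Lambda^2}=(1+o_P(1))\frac{\omega^2\|r\|^2}{\Lambda^2}=(1+o_P(1))\,\omega^2\Big(Q_1+Q_2+\frac V{\Lambda^2}\Big).\tag{13}
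$$

**The relevant predictors.** Let $d_j=|\beta^*_j|/M\ge1$. Then $b_u\,b_ju_j=\rho d_j$ and $b_e\,b_je_j=1-\rho d_j$. Also $|e_j|\le1$, and $|u_j|\le\rho d_j$ because $b_u\ge1$.

Consider those $\Lambda$ for which $\|r\|\le2\Lambda/\omega$. By (9) and (10), uniformly in such $\Lambda$ and in $j\in S$,
$$
b_j\check\beta_j=Md_j-\Lambda\Big(\frac{\rho d_j}A+\frac{1-\rho d_j}q\Big)+o_P(1)\,\Lambda d_j\Big(\frac\rho A+\frac1q\Big)+b_j(Uy)_j .
$$
Since $\rho/A+1/q=O_P(J)$, this is
$$
b_j\check\beta_j=d_j\big[M-(1+o_P(1))\Lambda J\big]+\frac{\Lambda(d_j-1)}q+b_j(Uy)_j .\tag{14}
$$

**Part (a).** On $\mathcal R$, take a successful $\Lambda$. Lemma 1 and (13) give $\omega\|r\|\le(1+o_P(1))\Lambda$, so (14) applies. Fix $j$ with $d_j=1$. By (12), $(Uy)_j=o_P(\Lambda J)$. Thus $b_j\check\beta_j>0$ forces $\Lambda J\le(1+o_P(1))M$, that is, $V/\Lambda^2\ge(1-o_P(1))Q_3$. Then (13) gives $\Psi\le1+o_P(1)$ on $\mathcal R$.

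**Part (b).** On $\{\Psi\le1-\delta\}$, choose
$$\Lambda^2=\frac{\omega^2V}{\omega^2Q_3+\delta/2}.$$
The right side of (13) is $(1+o_P(1))(\Psi+\delta/2)$. Outside an event of vanishing probability, therefore, $\|X(S^c)^Tr\|_\infty<\Lambda$ and $\|r\|\le\Lambda/\omega$. Moreover
$$\Big(\frac{\Lambda J}M\Big)^2=\frac{\omega^2Q_3}{\omega^2Q_3+\delta/2}\le1-\frac\delta2 .$$
By (14), it remains to show that $\|Uy\|_\infty=o_P(M)$.

There are two bounds on $\|r\|/q$. First, $\|r\|/q\le\Lambda/(\omega q)=O_P(M/\omega)$. Second, $\|r\|^2\le2V/\delta$, so Lemma 2(iii) gives $\|r\|/q=O_P(M/\sqrt{SNR})$. Under either alternative in (5), one of these bounds and (12) finish the proof. ∎

### A.2 Proofs of Corollaries 1 and 2

Let $f$ be fixed. For each fixed $x>0$, the sum $\sum_ix/(x+f(|z_i|))$ has order $n\gg q$, so $\tau\to0$ in probability. With probability tending to one,
$$\frac1{x+f(|z_i|)}\le\frac{h_i}\tau\le\frac1{f(|z_i|)}\qquad\text{for all }i.$$
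Apply the law of large numbers to both bounds and let $x\downarrow0$. This gives $q=(1+o_P(1))n\tau Ew$ and $A=(1+o_P(1))n\tau Ewz^2$. It gives the analogous limit for each sum in $Q_1,Q_2,Q_3$ whose limiting moment is finite. If $Ew^2<\infty$, all these moments are finite, because $w$ is bounded on $|z|\ge1$. This proves Corollary 1.

For Corollary 2, only $Ew^2$ is infinite, so $Q_1=O_P(q/n)$ and $Q_3=O_P(1/SNR)$. Replace $\tau$ by $\tau_0=q/(nE|z|^{-\nu})$, which changes all $h_i$ by a uniform factor $1+o_P(1)$. After this replacement, $\sum_ih_i^2g_i^2$ is a sum of independent terms. Its mean is
$$(1+o(1))\,nc_0\tau_0^{1/\nu}\int_0^\infty(1+x^\nu)^{-2}dx,$$
and its variance is at most three times its mean. With $\mu=(n_\nu/n)^{(1-\nu)/\nu}$, it follows that
$$2\log p\;Q_2=(1+o_P(1))\mu+O_P\big(\sqrt{\mu\log p/q}\big).$$
Finally $q\log p/n=o(\mu)$, because $(1-\nu)/\nu<1$. Theorem 1 gives both claims. ∎

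### A.3 Proofs of Theorem 2 and Corollary 3

Take $f(t)=t$. The density of $|z_i|$ at zero is $c_0$, and also $E|z_i|=c_0$. Lemma 6 gives $nc_0\tau=(1+o_P(1))\kappa$. The identity $h_i|z_i|=\tau(1-h_i)$ yields
$$
\sum_ih_i^2z_i^2=(1+o(1))n\tau^2,\qquad \sum_ih_i^2|z_i|=\tau q(1-\ell),
$$
$$
A=\tau\Big(\sum_i|z_i|-\tau(n-q)\Big)=(1+o_P(1))\kappa .
$$
Since $1-\rho+\rho L=(1+o(1))(1+\rho L)$, we obtain
$$
Q_1=(1+o_P(1))\frac{\pi q\cos^2\theta}{2n},\qquad Q_2=\frac{\sin^2\theta}L\,T_n,\qquad Q_3=(1+o_P(1))\frac{(1+\rho L)^2}{c_0L\cdot SNR},
$$
where $T_n=\kappa^{-1}\sum_ih_i^2g_i^2$.

It suffices to argue along subsequences on which $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=\infty$, both $T_n$ and $T$ tend to one in probability. If $\kappa_0<\infty$, use
$$Ee^{-sT/\kappa}=\exp\big(\kappa-\sqrt{\kappa^2+2s}\big).$$
By Lemma 6(iii), $T_n/\kappa$ and $T/\kappa$ have the same limit law, which is carried by $(0,\infty)$. In either case $T_n$ and $T$ can be coupled so that $T_n/T\to1$ in probability. Then $\Psi/\Psi_*\to1$ in probability, and Theorem 1 with $\delta/2$ proves Theorem 2.

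In Corollary 3(a), failure follows because $L\le2\log p$ gives $\kappa\to\infty$ and $T\to1$. For success, the first and third terms of $\Psi_*$ tend to zero. The middle term has mean at most $2/(2+\delta)$ and variance $O(\log^2p/(Lq))=o(1)$.

In (b), $\kappa\to0$, so $T/\kappa$ converges in law to $1/\xi^2$ for a standard normal $\xi$. The first and third terms again vanish, so $\Psi_*$ converges in law to $x^2/\xi^2$. Let $\delta\downarrow0$.

In (c), $\rho=1$ and the middle term is zero. Condition (5) holds whenever the displayed quantity is below one. ∎

### A.4 Proof of Theorem 3

**Part (a).** Put $s_0=\sigma^2/\|\beta^*\|$. The variable $Y_i/\|\beta^*\|$ has density
$$x\mapsto E\big[(2\pi s_0|z_1|)^{-1/2}\exp\{-(x-z_1)^2/(2s_0|z_1|)\}\big].$$
This density is positive, and it is bounded and continuous because $E|z_1|^{-1/2}<\infty$. So Lemma 6 applies to $t_i=|Y_i|/\|\beta^*\|$.

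Here $\kappa\to\infty$. Hence $\ell=(1+o_P(1))/L$ and $\|Hg\|^2=(1+o_P(1))\kappa$. Given the weights, $g^THg$ has mean $q$ and variance $2q\ell$. The weights are independent of $(g,Z)$, so Lemma 4 gives
$$\|Kg-Hg\|=o_P(\sqrt\kappa),\qquad g^TKg=(1+o_P(1))q .$$

By (9), $r=\gamma Kg+a$ with $a$ in the span of $K\epsilon$ and $Kz$. Let $\Pi$ be the orthogonal projection onto this span. The pair $(\Pi,H)$ is independent of $g$, and $\|H\|\le1$. Thus $\|\Pi g\|$ and $\|\Pi Hg\|$ are $O_P(1)$, and $\|\Pi Kg\|=o_P(\sqrt\kappa)$. Uniformly in $\Lambda$, it follows that
$$\|r\|^2=(1+o_P(1))(\gamma^2\kappa+\|a\|^2)$$
and
$$
\Lambda\sqrt q\sin\theta=g^Tr\le(1+o_P(1))|\gamma|q+O_P(\|a\|)\le(1+o_P(1))\sqrt{qL}\,\|r\| .\tag{15}
$$
By Lemma 5, for all $\Lambda$ simultaneously,
$$\frac{\|X(S^c)^Tr\|_\infty^2}{\Lambda^2}\ge(1-o_P(1))\frac{2\sin^2\theta\log p}L .$$
The last fraction is at least $1+\delta/2$, and Lemma 1 proves (a).

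**Part (b).** Condition on $\tilde\beta$. Write $r=r_0+\Lambda v$, where $r_0$ is linear in $\epsilon$ given $X$, and
$$v=WX(S)\big(X(S)^TWX(S)\big)^{-1}b .$$
Define $u,e,U$ from $\tilde\beta(S)$ in place of $\beta^*(S)$, keeping the same $b$. This changes $\theta$ by $o_P(1)$. The weights are then independent of $(g,Z)$, and Lemma 6 applies to $t_i=|x_i^T\tilde\beta|/\|\tilde\beta\|$. Since $v=K(\alpha z+\gamma g)$ for some $\alpha,\gamma$, the argument for (15) gives $\|v\|^2\ge(1-o_P(1))\sin^2\theta/L$.

At least $p/4$ columns lie outside both $S$ and the support of $\tilde\beta$, and they are independent of $v$. By Lemma 5, with probability tending to one, one of them satisfies $|X_j^Tv|>1$. Choose such a $j$ as a function of $X$. Given $X$, the variable $X_j^Tr_0$ is symmetric. With conditional probability at least $1/2$, it is zero or has the sign of $X_j^Tv$. In that case $|X_j^Tr|>\Lambda$ for every $\Lambda>0$. ∎

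### A.5 Proof of Theorem 4

Replace $X(S)$, $\beta^*(S)$, $\check\beta$ and $b$ by
$$X(S)\Sigma_{11}^{-1/2},\qquad \Sigma_{11}^{1/2}\beta^*(S),\qquad \Sigma_{11}^{1/2}\check\beta,\qquad \Sigma_{11}^{-1/2}b .$$
Equation (7) and the vector $r$ are unchanged, and the design on $S$ is now standard Gaussian. The proof of Lemma 3 does not use that $b$ is a sign vector. The lemma therefore applies, with $b_u^2=O(q)$ and $b_e^2=q\Delta=O(q)$.

In the original coordinates, $X(S^c)=X(S)\Sigma_{11}^{-1}\Sigma_{12}+\Xi$. The rows of $\Xi$ are independent copies of $\xi$, independent of $(X(S),\epsilon)$. Hence $X(S^c)^Tr=\Lambda m+\Xi^Tr$, and the inequality in Lemma 1 is equivalent to $\mathcal N(\Xi^Tr)\le\Lambda$. The strict versions are also equivalent. By Lemma 5 and (11), uniformly in $\Lambda$,
$$
\frac{\mathcal N(\Xi^Tr)^2}{\Lambda^2}=(1+o_P(1))\,\omega^2\Big[\frac{b_u^2\|Hz\|^2}{A^2}+\frac{\Delta\|Hg\|^2}q+\frac V{\Lambda^2}\Big].\tag{16}
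$$
By Lemma 6, $\|Hg\|^2/q$ is always $O_P(1/L)$, and it is $(1+o_P(1))/L$ when $L=O(\log p)$. This proves the failure claim.

For success, split into subsequences on which $L=O(\log p)$ or $L/\log p\to\infty$. In both cases the middle term of (16) contributes at most $(1+\delta)^{-1}+o_P(1)$. The first term contributes $O_P(q\log p/n)=o_P(1)$.

Take $\Lambda=C\omega\sqrt V$ with a large constant $C=C(\delta)$. With probability tending to one, (16) is less than one and $\|r\|\le\Lambda/\omega$. Appendix A.3 gives $V/A^2=O_P(\sigma^2\|\beta^*\|L/n)$. By (9), (10) and (12), in either set of coordinates,
$$
\|\check\beta-\beta^*(S)\|^2=O_P\Big(\frac{q\Lambda^2}{A^2}\Big)=O_P\Big(M^2\,\frac{qL\log p}{SNR}\Big)=o_P(M^2).
$$
Lemma 1 completes the proof. ∎

### A.6 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The function $h(t)=\tau/(\tau+f(t))$ is nonincreasing, and $th(t)$ is nondecreasing. Therefore
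$$h_*\min(t,1)\le t\,h(t)\le h_*\max(t,1).$$
These bounds, the law of large numbers and $\max_i|z_i|=O_P(\sqrt{\log n})$ give (ii).

Chebyshev's sum inequality gives $A\le q\sum_iz_i^2/n$, and then (ii) gives $h_*=O_P(q/n)$. Also $h(t)^2t\le h_*h(t)+h_*^2t$. Summing this over the sample proves (iii).

For (i), relabel the observations so that $t_i=|z_i|$ is increasing. Uniform order statistics are ratios of partial sums of exponential variables. By the strong law, for a large constant $C$ the following bounds hold with limiting probability as close to one as desired:
$$t_i\ge \frac{i}{Cn}\ \ (i\le n),\qquad t_i\le\frac{Ci}n\ \ (i\le n/2),\qquad t_n\le2\sqrt{\log n}.$$
On this event, for $i\le n/4$,
$$
\sum_{j\ge i}\frac{t_i}{t_j}\ge C^{-2}\,i\log\frac n{2i}.\tag{17}
$$
For $j\ge i$ we have $h_j\ge h_it_i/t_j$, so $q\ge C^{-2}h_i\,i\log(n/2i)$. Take $i=\lceil\varepsilon q\rceil$ with $\varepsilon\in(0,1)$ fixed. Then $h_i\to0$, and $\ell\le(i-1)/q+h_i\le\varepsilon+o(1)$. Hence $\ell\to0$.

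Finally, monotonicity gives $h_j^2t_j\ge h_i^2t_i\min(t_i/t_j,t_j/t_i)$ for all $i,j$. If $i\le n/4$, the sum over $j$ of these minima is at least a constant times $\log n$, by (17). If $i>n/4$, each $j>n/4$ contributes at least $(8C\sqrt{\log n})^{-1}$. The sum thus diverges uniformly in $i$, which proves the second claim in (i). ∎

**Proof of Lemma 3.** The proof first shows that $K\epsilon$, $Kz$ and $Kg$ are nearly orthogonal, and then solves for $\alpha$ and $\gamma$.

*Norms and angles.* Condition on $z$ and put $v_i=\sigma^2\|\beta^*\|h_i^2|z_i|$. By Lemma 2(i), $\max_iv_i=o_P(V)$. Chebyshev's inequality gives
$$\|H\epsilon\|^2=(1+o_P(1))V,\qquad g^THg=(1+o_P(1))q .$$
For $c_i\ge0$ with sum one,
$$P\Big(\sum_ic_ig_i^2\le x\Big)\le3\prod_i(1+2c_i/x)^{-1/2}\le3\sqrt{x/2}.$$
Together with Markov's inequality, this shows that $\|Hg\|^2\asymp\sum_ih_i^2$ in probability. In particular $\|Hz\|=O_P(\|Hg\|)$.

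The inner products $\langle Hz,Hg\rangle$, $\langle Hz,H\epsilon\rangle$ and $\langle Hg,H\epsilon\rangle$ have conditional mean zero. Their conditional variances are at most, respectively,
$$\|Hz\|_\infty^2\sum_ih_i^2,\qquad \|Hz\|_\infty^2V,\qquad \max_iv_i\sum_ih_i^2 .$$
So all three cosines tend to zero in probability. Lemma 4, applied given $(z,g,\epsilon)$, transfers these norms and angles from $H$ to $K$. By (9), uniformly in $\alpha$ and $\gamma$,
$$
\|r\|^2=(1+o_P(1))\big(V+\alpha^2\|Hz\|^2+\gamma^2\|Hg\|^2\big).\tag{18}
$$
Lemma 4 also gives $z^TKz=(1+o_P(1))A$ and $g^TKg=(1+o_P(1))q$.

*Cross terms.* Since $g$ is independent of $(K,z,\epsilon)$, we have $g^TK\epsilon=O_P(\sqrt V)$ and $g^TKz=O_P(\|Hz\|)$.

Given $(z,Z)$, the variable $z^TK\epsilon$ is centered, with variance $\sigma^2\|\beta^*\|\sum_i|z_i|(Kz)_i^2$. The rows with $|z_i|\le1$ contribute at most $\|Kz\|^2=O_P(nh_*^2)$ to this sum. On the other rows $W_{ii}\le2h_*$ with probability tending to one. By (8), they contribute at most
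$$
8h_*^2\Big(\sum_i|z_i|^3+\max_i|z_i|\,\|Z\|^2\|y(z)\|^2\Big)=nh_*^2\,O_P\Big(1+\frac qn\sqrt{\log n}\Big).
$$
Here we used $\|Z\|^2=O_P(n)$ and, from Lemma 4, $\|y(z)\|^2=O_P(nh_*^2/q)=O_P(q/n)$. By (3), $\log n\le\log p+L\le2n/q$, so the last factor is $O_P(1)$. Lemma 2(ii) now gives $z^TK\epsilon=O_P(\sqrt V)$.

*Solving for $\alpha$ and $\gamma$.* Equations (7) and (9) give
$$
\Lambda b_u=\alpha z^TKz+z^TK\epsilon+\gamma z^TKg,\qquad
\Lambda b_e=\gamma g^TKg+g^TK\epsilon+\alpha g^TKz .
$$
By (18) and $\|Hz\|=O_P(\|Hg\|)$, the last two terms in each equation are $O_P(\|r\|)$. This proves (10). Substitute (10) into (18). Both $\|Hz\|/A$ and $\|Hg\|/q$ are $o_P(1)$, so the remainders contribute $o_P(\|r\|)$ to $\|r\|$. This proves (11).

*The remaining coordinates.* By linearity, $y=y(\epsilon)+\alpha y(z)+\gamma y(g)$. For $a\in\{\epsilon,z,g\}$, Lemma 4 gives $\|y(a)\|=O_P(\|Ha\|/\sqrt q)$. Given $(z,g,\epsilon)$, the law of $y(a)$ is rotation invariant, because the law of $Z$ is. For $q\ge3$, the sub-Gaussian tails of a uniform direction show that
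$$(Uy(a))_j=O_P\big(\|y(a)\|/\sqrt q\big),\qquad \|Uy(a)\|_\infty=O_P\big(\|y(a)\|\sqrt{\log q/q}\big).$$
Adding the three terms and using (18) proves (12). For $q=2$, $Uy=0$. ∎

## B. A Random Matrix Result for Unbounded Weights

**Lemma 4.** *Let $W$ be a nonrandom positive diagonal matrix and $H=W(I+W)^{-1}$. Suppose that $\operatorname{tr}H=q\ge2$ and $\ell=\operatorname{tr}(H^2)/q\to0$. Let $Z$ be an $n\times(q-2)$ standard Gaussian matrix, and define $K$ and $y$ by (8). For any sequence of nonrandom vectors $a\ne0$,*
$$
\|Ka-Ha\|=o_P(\|Ha\|),\qquad a^TKa=(1+o_P(1))\,a^THa,\qquad \|y(a)\|=O_P(\|Ha\|/\sqrt q).
$$

The estimates below depend on $(W,a)$ only through $\ell$. So the lemma also holds when $(W,a)$ is random and independent of $Z$, with $\ell\to0$ in probability.

*Proof.* Put $\varepsilon=\ell^{1/3}$. Use the subscript 1 for the rows with $h_i>\varepsilon$, and 0 for the others. There are at most $q\ell/\varepsilon^2=\varepsilon q$ rows of type 1. On rows of type 0, $h_i\le W_{ii}\le h_i/(1-\varepsilon)$. If $q=2$, eventually all rows have type 0 and $K=W$, so the result is immediate. Assume that $q\ge3$.

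We have $\operatorname{tr}W_0=q(1+O(\varepsilon))$, $\|W_0\|=O(\varepsilon)$ and $\operatorname{tr}W_0^2=O(\varepsilon q)$. Let $G=Z_0^TW_0Z_0$. Bernstein's inequality for weighted chi-square sums, with a union bound over a $1/4$-net of the sphere, gives
$$\|G-(\operatorname{tr}W_0)I\|=O_P\Big(\sqrt{q\operatorname{tr}W_0^2}+q\|W_0\|\Big)=O_P(q\sqrt\varepsilon).$$
If any row has type 1, then $q\ge1/\varepsilon$. The standard bounds on Gaussian singular values (Davidson and Szarek, 2001) then place those of $Z_1$ in $\sqrt{q-2}\pm O_P(\sqrt{\varepsilon q})$. Hence
$$Z_1G^{-1}Z_1^T=I+E,\qquad\|E\|=O_P(\sqrt\varepsilon).$$
If no row has type 1, omit the terms with subscript 1 below.

Let $s=Ka$, $y=y(a)$ and $\zeta=G^{-1}Z_0^TW_0a_0$. The equations $s=W(a-Zy)$ and $Z^Ts=0$, together with $H_1^{-1}=W_1^{-1}+I$, give
$$
y=\zeta+G^{-1}Z_1^Ts_1,\qquad s_1=(H_1^{-1}+E)^{-1}(a_1-Z_1\zeta).\tag{19}
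$$
The mean of $\|Z_0^TW_0a_0\|^2$ is $(q-2)\|W_0a_0\|^2$, so $\|\zeta\|=O_P(\|H_0a_0\|/\sqrt q)$. Since $Z_1$ is independent of $\zeta$, $\|Z_1\zeta\|=O_P(\sqrt\varepsilon\,\|H_0a_0\|)$.

Now $(H_1^{-1}+E)^{-1}=(I+H_1E)^{-1}H_1$ and $\|H_1\|\le1$. So (19) yields
$$\|s_1-H_1a_1\|=O_P(\sqrt\varepsilon\,\|Ha\|),\qquad \|y\|=O_P(\|Ha\|/\sqrt q).$$
On the other rows, $s_0=W_0a_0-W_0Z_0y$, and $\|W_0Z_0\|^2\le\|W_0\|\|G\|=O_P(\varepsilon q)$. Thus $\|s_0-H_0a_0\|=O_P(\sqrt\varepsilon\,\|Ha\|)$. This proves the first and third claims.

For the second, (19) gives
$$
a^TKa=a_0^TW_0a_0-\zeta^TG\zeta+(a_1-Z_1\zeta)^T(H_1^{-1}+E)^{-1}(a_1-Z_1\zeta).
$$
Both $\zeta^TG\zeta$ and $\|Z_1\zeta\|^2$ are $O_P(\|H_0a_0\|^2)=O_P(\varepsilon\,a^THa)$. Since $H_1^{-1}\succeq I$, the matrix $H_1^{-1}+E$ lies between $(1-\|E\|)H_1^{-1}$ and $(1+\|E\|)H_1^{-1}$. The claim follows. ∎

## C. Gaussian Maxima over a Plane

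**Lemma 5.** *Let $\xi$, $\mathcal N$ and $\omega$ be as in Section 5, and let $\Xi$ have $n$ independent rows distributed as $\xi$. If $F\subset\mathbb R^n$ is a subspace of dimension at most two that is independent of $\Xi$, then*
$$\mathcal N(\Xi^Tr)=(1+o_P(1))\,\omega\|r\|\qquad\text{uniformly in }r\in F.$$
*If $\Xi$ is standard Gaussian with between $p/4$ and $p$ columns, the same holds with $\mathcal N=\|\cdot\|_\infty$ and $\omega=\sqrt{2\log p}$.*

*Proof.* Condition on $F$, enlarge it if necessary, and identify it isometrically with $\mathbb R^2$. For a fixed unit vector $r$, $\mathcal N(\Xi^Tr)$ is a maximum of centered Gaussian variables with variances at most $\eta^{-2}$. Its variance is therefore at most $\eta^{-2}$, while its mean $\omega$ diverges.

So the convex functions $r\mapsto\mathcal N(\Xi^Tr)/\omega$ converge pointwise in probability to $\|r\|$. For convex functions, such convergence is uniform on compact sets (Pollard, 1991). Positive homogeneity finishes the proof. In the standard Gaussian case, the mean is asymptotic to $\sqrt{2\log p}$. ∎

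## D. Leverages of Reciprocal Weights

**Lemma 6.** *Let $t_1,\dots,t_n$ be independent, with a fixed bounded density $\varphi$ on $(0,\infty)$ such that $\varphi(0+)=c>0$. Let $g$ be an independent standard Gaussian vector. Define $h_i=\tau/(\tau+t_i)$ by $\sum_ih_i=q$, where $q\ge2$ and $n/q\to\infty$. Put $\kappa=q/L$.*

*(i) $nc\tau=(1+o_P(1))\kappa$.*

*(ii) The sums $\sum_ih_i^2$ and $\sum_ih_i^2g_i^2$ are $O_P(\kappa)$. If $\kappa\to\infty$, both are $(1+o_P(1))\kappa$.*

*(iii) If $\kappa\to\kappa_0\in[0,\infty)$, then $\kappa^{-2}\sum_ih_i^2g_i^2$ converges to the law with Laplace transform $\exp(\kappa_0-\sqrt{\kappa_0^2+2s})$.*

*Proof.* Fix $x>0$ and put $\tau_x=x\kappa/(nc)$, which is $o(q/n)$. Consider $\sum_i(\tau_x+t_i)^{-1}$. The terms with $t_i>q/n$ have total mean $(1+o(1))ncL$ and total variance $O(n^2/q)$. The other terms have total mean $O(n\log L)$. Hence
$$\sum_i\frac{\tau_x}{\tau_x+t_i}=(1+o_P(1))\,xq .$$
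The left side is increasing in $x$, which proves (i). Consequently, uniformly in $i$,
$$h_i=(1+o_P(1))\,\bar h_i,\qquad \bar h_i=\frac{\kappa}{\kappa+nct_i}.$$

The sums $\sum_i\bar h_i^2$ and $\sum_i\bar h_i^2g_i^2$ both have mean
$$\kappa\int_0^\infty\frac{\varphi(\kappa x/(nc))}{c}\,\frac{dx}{(1+x)^2}=(1+o(1))\kappa .$$
Their variances are at most three times this mean. This proves (ii).

For (iii), integrate out $g$. The Laplace transform of $\kappa^{-2}\sum_i\bar h_i^2g_i^2$ is
$$
\left[1-\frac1n\int_0^\infty\frac{\varphi(x/(nc))}c\left(1-\frac{\kappa+x}{\sqrt{(\kappa+x)^2+2s}}\right)dx\right]^n .
$$
The expression in parentheses is at most $\min(1,s/x^2)$. By dominated convergence, the integral tends to
$$\int_{\kappa_0}^\infty\Big(1-\frac x{\sqrt{x^2+2s}}\Big)dx=\sqrt{\kappa_0^2+2s}-\kappa_0 ,$$
which proves (iii). ∎

## References

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *COLT*. arXiv:2306.14288.

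Chaabouni, Y. and Gamarnik, D. (2026). Price of quality: sufficient conditions for sparse recovery using mixed-quality data. *ICLR*. arXiv:2605.10713.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* 1, 317–366.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Annals of Statistics* 38, 3487–3566.

Jia, J. and Rohe, K. (2012). Preconditioning to comply with the Irrepresentable Condition. arXiv:1208.5584.

Jia, J., Rohe, K. and Yu, B. (2010). The Lasso under heteroscedasticity. arXiv:1011.1026. Published as: The Lasso under Poisson-like heteroscedasticity, *Statistica Sinica* 23 (2013), 99–118.

Jiang, X., Reynaud-Bouret, P., Rivoirard, V., Sansonnet, L. and Willett, R. (2015). A data-dependent weighted LASSO under Poisson noise. arXiv:1509.08892.

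Kolar, M. and Sharpnack, J. (2012). Variance function estimation in high-dimensions. *ICML*.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58, 267–288.

Wagener, J. and Dette, H. (2011). The adaptive Lasso in high dimensional sparse heteroscedastic models. SFB 823 Discussion Paper 21/2011.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
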